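# Central limit theorems for randomly-shifted lattice rules in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence intervals for a randomly-shifted lattice rule are usually computed from a few independent shifts, as if the error were normal. In fixed dimension, asymptotic normality is known to fail in general. We study rank-1 rules with a prime number $n$ of points when the dimension $s$ grows with $n$. Our main application is to square-integrable functionals of Brownian motion with an infinite chaos expansion, simulated increment by increment under a mild regularity condition. The Asian option is an example. For any $\theta>0$, we prove that the error is asymptotically normal if $s\ge n^\theta$ and the lattice is built by the randomized component-by-component (CBC) algorithm with product weights of order $1/s$. Student's interval is then asymptotically exact for any fixed number $m\ge2$ of shifts. For a uniformly random generating vector and $s=n^{\theta+o(1)}$, with $1/\theta$ not an integer, the limit is again normal. In that case, $n$ times the variance converges to the total variance of the chaos components of order above $\max(1,1/\theta)$. For the deterministic CBC algorithm, we prove normality under upper and lower bounds on the Fourier coefficients, when $s\ge n^\theta$ and no even power of $s$ is of order $n$. Finally, for uniform generating vectors and a family of product integrands, the limit is normal if $s=n^{o(1)}$ exceeds every power of $\log n$. It is stable of index $2-2/a$ if $s=(\log n)^{a+o(1)}$ with $a$ large enough.

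**AMS subject classifications:** Primary 62E20; secondary 60F05, 65C05, 65D32.

**Keywords and phrases:** Quasi-Monte Carlo, lattice rule, component-by-component construction, central limit theorem, Wiener chaos, confidence interval.

## 1. Introduction

Many expectations computed by simulation take the form $\mu=\int_{[0,1)^s}f(u)\,du$. Monte Carlo (MC) averages $f$ over $n$ independent uniform points, and the central limit theorem (CLT) supplies a confidence interval. Randomized quasi-Monte Carlo (RQMC) uses dependent points that are more evenly spread. A *randomly-shifted rank-1 lattice rule* with generating vector $z\in\{1,\dots,n-1\}^s$ has error

$$g_n(U)=\frac1n\sum_{i=0}^{n-1}f\big((iz/n+U)\bmod 1\big)-\mu,$$

where $U$ is uniform over $[0,1)^s$. In practice, one draws $m$ independent shifts and reports Student's interval. Accuracy is best improved by increasing $n$, so $m$ is kept small. One would therefore like $g_n(U)$ itself to be nearly normal for large $n$.

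Such CLTs are known for Latin hypercube sampling (Stein, 1987; Owen, 1992) and for scrambled nets (Loh, 2003). For lattice rules, L'Ecuyer, Munger and Tuffin (2010) found non-normal limits in fixed dimension. Nakayama and Tuffin (2024) obtained valid intervals by letting $m$ grow with $n$. The experiments of L'Ecuyer et al. (2023) nevertheless show that Student's interval is often reliable with small $m$. See Owen (2026) for a recent survey.

L'Ecuyer, Munger and Tuffin (2010) also noticed an effect of the dimension. For an Asian option simulated increment by increment, their errors looked increasingly normal as $s$ grew, whereas a principal component construction gave no such effect. They suggested that normality appears when many coordinates have comparable importance. They proved a CLT of this kind for sums of one-dimensional functions, with $n$ fixed. This does not explain what happens for large $n$, because the rule integrates one-dimensional functions almost exactly. The remaining error comes from overlapping interactions, selected by the arithmetic of the lattice.

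In this paper, we prove CLTs for these interactions, with $n\to\infty$ and $s\to\infty$ together. The dimension may be any fixed positive power of $n$, however small. (In the experiment just mentioned, $s=20$ and $n=8192$, so $s\approx n^{1/3}$.) Our main result, Theorem 6, concerns lattices built component by component with product weights of order $1/s$. For the randomized algorithm of Dick, Goda and Suzuki (2022), it covers all regularly discretized Brownian functionals with an infinite chaos expansion. These may be unbounded or kinked, and they may be discontinuous when $s=o(n)$. For the deterministic algorithm, it needs bounds on the Fourier coefficients and excludes the scales $s^{2k}\asymp n$. To our knowledge, no CLT with a fixed number of shifts was available for either construction.

For a uniformly random generating vector, we obtain more precise information. Suppose the relevant frequencies have a product of nonzero entries of size $n^{o(1)}$, in the sense of Section 3. Under additional tightness and aliasing conditions, the error then behaves as a sum of independent terms, and we get a necessary and sufficient condition for normality. For the Brownian functionals above, the rule removes the chaos of order $d$ when $s^d\ll n$, and treats it as MC would when $s^d\gg n$ and $d\ge2$. For a family of product integrands, we locate the transition from stable to normal limits at dimensions just beyond the powers of $\log n$.

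All results are asymptotic and require $n$ to be prime. They say nothing about fixed $s$, and the results on Brownian functionals do not cover the Brownian bridge or principal component constructions. The bridge can give faster convergence rates (Ouyang, Dick and Ye, 2026), but it makes the coordinates very unequal in importance.

Several of our tools have precedents. Moment methods give Poisson and normal limits for lattice-point counts of Haar-random lattices in high dimension (Södergren, 2011; Strömbergsson and Södergren, 2019). Ji (2026) obtains normal limits for counts of integer points in randomly translated high-dimensional balls. Poisson limits for resonant frequencies are central in the study of toral translations (Dolgopyat and Fayad, 2015). Our martingale argument follows the approach of de Jong (1990) to multilinear forms. The new point there is that the bound obtained at each CBC step yields the Lyapunov condition and, after a counting argument, controls the conditional variance. The transition in Section 6 resembles the one for sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005).

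Section 2 fixes the notation. Section 3 treats uniform generating vectors, and Section 4 applies the result to Brownian functionals. Section 5 treats the CBC constructions. Section 6 examines slowly growing dimensions, and Section 7 returns to the Asian option.

## 2. Randomly-shifted lattice rules

### 2.1. Definitions

Throughout, $n\to\infty$ through primes, $s=s_n$, and $f=f_n$ is real and square integrable. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $\mathrm e(t)=\exp(2\pi\mathrm it)$.

For $h\in\mathbb Z^s$, the *order* $|h|_0$ is the number of nonzero entries, $J(h)$ is the index of the last nonzero entry, and

$$r(h)=\prod_{j=1}^s(1+|h_j|).$$

Note that $2^{|h|_0}\le r(h)\le2^{\|h\|_1}$. The frequencies of order $d$ make up the ANOVA components of $f$ of order $d$. The dual lattice is $L^*=\{h\in\mathbb Z^s:h\cdot z\equiv0\}$, where all congruences are modulo $n$.

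Fix $\alpha>1/2$ and weights with $c\le s\gamma_j\le C$. Put

$$w(h)=\prod_{j:h_j\ne0}\gamma_j|h_j|^{-2\alpha},\qquad \Delta_j=\sum_{0\ne h\in L^*,\ J(h)=j}w(h).\tag{1}$$

The usual figure of merit is $\sum_j\Delta_j$, and $\Delta_j$ depends only on $z_1,\dots,z_j$. We consider three ways of selecting $z$, always independently of the shifts.

* *Uniform:* $z$ is uniform over $\{1,\dots,n-1\}^s$, as in Goda and L'Ecuyer (2022).
* *Deterministic CBC:* for $j=1,\dots,s$, choose $z_j$ to minimize $\Delta_j$ (Sloan and Reztsov, 2002; Kuo, 2003).
* *Randomized CBC:* fix $\tau\in(0,1)$, and choose $z_j$ uniformly among the $\lceil\tau(n-1)\rceil$ candidates with the smallest $\Delta_j$. This is the selection rule of Dick, Goda and Suzuki (2022), used here with a given $n$.

Ties are broken arbitrarily. For both random constructions,

$$\mathbb P[h\in L^*]\le C/n\qquad\text{for all }h\notin n\mathbb Z^s.\tag{2}$$

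Indeed, if $j$ is the last index with $h_j\not\equiv0$, then given $z_1,\dots,z_{j-1}$, at most one value of $z_j$ puts $h$ in $L^*$.

### 2.2. Integration error

The error, as an element of $L^2$, and its variance given $z$ are

$$g_n(u)=\sum_{0\ne h\in L^*}\hat f(h)\,\mathrm e(h\cdot u),\qquad V_n=V_n(f)=\sum_{0\ne h\in L^*}|\hat f(h)|^2 .$$

Let $\Phi$ be the standard normal distribution function. We say that *the CLT holds* if

$$\sup_x\big|\mathbb P[g_n(U)\le x\sqrt{V_n}\mid z]-\Phi(x)\big|\to0\quad\text{in probability}.$$

This is a statement about the random shift for the lattice actually selected. Let $U^{(1)},\dots,U^{(m)}$ be independent shifts of that lattice, with $m\ge2$ fixed. If the CLT holds, the variables $g_n(U^{(\ell)})/\sqrt{V_n}$ converge jointly to independent standard normals. The coverage of Student's interval then converges to its nominal level.

### 2.3. A moment inequality

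We need a form of the hypercontractive inequality of Bonami (1970).

**Lemma 1.** *For each even $p\ge2$ there is a $\kappa$, independent of $s$, such that $\|A\|_p\le\rho^\kappa\|A\|_2$ for every real trigonometric polynomial $A$ whose frequencies satisfy $r(h)\le\rho$.*

*Proof.* Let $T$ multiply the Fourier coefficient at $h$ by $r(h)^{-\kappa}$. In one dimension, write $T\psi=a+Y$, where $a=\int\psi$, and put $y=\|\psi-a\|_2$. For large $\kappa$, the Cauchy–Schwarz inequality gives $\|Y\|_\infty\le2^{-p/2}y$. Since $Y$ has mean zero, the binomial formula gives

$$\|T\psi\|_p^p\le a^p+y^2(a^2+y^2)^{p/2-1}\le(a^2+y^2)^{p/2}=\|\psi\|_2^p.$$

Minkowski's integral inequality extends $\|T\psi\|_p\le\|\psi\|_2$ to any dimension, one coordinate at a time. Apply it to $\psi=T^{-1}A$. □

## 3. Error distribution for a uniform generating vector

### 3.1. Limit theorem

Let $\mathcal V$ contain one vector from each pair $\pm v$ with $\gcd(v)=1$ and $|v|_0\ge2$. We identify $v$ with the line $\mathbb Zv$. Define

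$$f_v(t)=\sum_{k\ne0}\hat f(kv)\,\mathrm e(kt),\qquad G_\ell=\sum_{v\in\mathcal V}\xi_vf_v(\Theta_{v,\ell}),$$

where the $\xi_v$ are Bernoulli with mean $1/n$, the $\Theta_{v,\ell}$ are uniform over $[0,1)$, and all these variables are independent. This is what the errors would be if lines entered $L^*$ independently and had independent phases.

Given a scale $b_n>0$, define a measure on the frequencies of order at least two by

$$\nu_n(\{h\})=\frac1n\min\big(1,|\hat f(h)|^2/b_n^2\big).$$

We use the following conditions.

* **(A1)** The total mass of $\nu_n$ converges to some $\sigma^2<\infty$.
* **(A2)** $\nu_n\{r(h)>n^\delta\}\to0$ for every $\delta>0$.
* **(A3)** $\lim_{K\to\infty}\limsup_n\nu_n\{|\hat f(h)|>Kb_n\text{ or }\gcd(h)>K\}=0$.
* **(A4)** $\sum_{0\ne h\in n\mathbb Z^s}|\hat f(h)|^2=o(b_n^2)$.

Condition (A2) is the one that expresses high dimensionality. Condition (A4) concerns the frequencies that no choice of $z$ can remove.

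**Theorem 2.** *Let $z$ be uniform and assume (A1)–(A4).*

*(i) For each fixed $m$, the vectors $(g_n(U^{(\ell)})/b_n)_{\ell\le m}$ and $(G_\ell/b_n)_{\ell\le m}$ are tight, and the difference of their characteristic functions tends to zero pointwise.*

*(ii) If $\sigma>0$ and*

$$\nu_n\{|\hat f(h)|>\epsilon b_n\}\to0\quad\text{for every }\epsilon>0,\tag{3}$$

*then the CLT holds and $V_n/b_n^2\to\sigma^2$ in probability.*

*(iii) If (3) fails, then $g_n(U)/b_n$ does not converge to a normal law.*

### 3.2. Comparison of moments

**Lemma 3.** *Let $z$ be uniform. Suppose that $\hat f(h)=0$ unless $|h|_0\ge2$ and $r(h)\le\rho_n$, where $\rho_n=n^{o(1)}$. Suppose also that $\max|\hat f|=O(1)$ and $\|f\|_2^2=O(n)$. Then, for fixed $\ell_1,\dots,\ell_p$,*

$$\Big|\mathbb E\prod_{i=1}^pg_n(U^{(\ell_i)})-\mathbb E\prod_{i=1}^pG_{\ell_i}\Big|\le n^{-1/2+o(1)}.$$

*Proof.* The first expectation equals

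$$\sum\ \mathbb P[h^{(1)},\dots,h^{(p)}\in L^*]\prod_{i=1}^p\hat f(h^{(i)}),\tag{4}$$

where the sum is over the tuples with $\sum_{i:\ell_i=\ell}h^{(i)}=0$ for every $\ell$.

Every minor formed from the $h^{(i)}$ and a unit vector is an integer of size at most $n^{o(1)}$. Hence, for large $n$, linear dependence among these vectors is the same over $\mathbb Q$ and modulo $n$. By Cramer's rule, when one of them is expressed in terms of independent others, the coefficients can take only $n^{o(1)}$ values. If the tuple has rank $q$, the probability in (4) is at most $(n-1)^{-q}$.

Call a tuple *split* if the distinct lines that contain its vectors are linearly independent.

*Tuples that are not split.* Choose a basis of $q$ vectors from the tuple, and record the coordinates of the other vectors in this basis. There are $n^{o(1)}$ possible records, so we may fix one.

Since $\sum_ih^{(i)}=0$, each basis vector occurs in the expansion of some other vector. Since the tuple is not split, one expansion uses at least two basis vectors. We can therefore choose at most $q-1$ non-basis vectors whose expansions together use the whole basis. Let $\mathcal T$ index these vectors and the basis, so that $|\mathcal T|\le2q-1$. A generic integer combination of the chosen expansions gives a relation

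$$\sum_{i\in\mathcal T}c_ih^{(i)}=0,$$

with nonzero integers $c_i$ that depend only on the record.

The vectors outside $\mathcal T$ are determined by those in $\mathcal T$, and their Fourier coefficients are bounded. Put $A(u)=\sum_h|\hat f(h)|\mathrm e(h\cdot u)$. The tuples with this record contribute, in absolute value, at most

$$Cn^{-q}\int\prod_{i\in\mathcal T}A(c_iu)\,du\le Cn^{-q}\|A\|_{|\mathcal T|}^{|\mathcal T|}\le n^{-q+|\mathcal T|/2+o(1)}\le n^{-1/2+o(1)}.$$

Here we used Hölder's inequality, the fact that $u\mapsto c_iu\bmod1$ preserves Lebesgue measure, and Lemma 1.

*Split tuples.* The second expectation in the lemma is also a sum over tuples. There, a tuple on $q$ distinct lines has weight $n^{-q}$, and the zero-sum constraints must hold on each line separately. For split tuples, these are exactly the constraints in (4).

Put $a_v=\sum_k|\hat f(kv)|$. A line carries at most $2\rho_n$ frequencies, so $a_v\le n^{o(1)}$ and $\sum_va_v^2\le n^{1+o(1)}$. Under the linewise constraints, every line used contains at least two members of the tuple. Thus the tuples on given lines $v^{(1)},\dots,v^{(q)}$ contribute at most

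$$n^{-q+o(1)}\prod_{i=1}^qa_{v^{(i)}}^2.\tag{5}$$

The sum of (5) over all sets of lines is at most $n^{o(1)}$.

Call a set of lines *exceptional* if it is dependent or if its span contains a unit vector $e_j$. In an exceptional set, some line is determined by the others up to $n^{o(1)}$ choices. This is clear for a dependent set. Otherwise, the expansion of $e_j$ uses at least two lines, because no line is a coordinate axis. One of them has $j$ in its support, which leaves $O(\log n)$ choices of $j$, and we solve for another. Consequently the sum of (5) over exceptional sets is at most $n^{-1+o(1)}$.

Consider finally a set of $q$ lines that is not exceptional. It involves $k=O(\log n)$ coordinates. The $q$ congruences have $n^{k-q}$ solutions in these coordinates, and each coordinate vanishes on a fraction $1/n$ of them. The probability in (4) is thus

$$n^{k-q}(1-O(k/n))/(n-1)^k=n^{-q}\big(1+O(n^{-1}\log n)\big).$$

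Summing the resulting errors with (5) completes the proof. □

*Proof of Theorem 2.* Rescale $f$ so that $b_n=1$. The frequencies in $n\mathbb Z^s$ are negligible by (A4), and the other frequencies of order one never belong to $L^*$.

Let $B$ be a symmetric set of frequencies of order at least two. Its contribution to $G_\ell$, and the contribution of $B\setminus n\mathbb Z^s$ to $g_n(U)$, exceed $\epsilon$ in absolute value with probability at most

$$C(1+\epsilon^{-2})\,\nu_n(B).\tag{6}$$

This follows from (2), by a union bound for the coefficients larger than 1 and Chebyshev's inequality for the others.

(i) By (A2), there is a sequence $\rho_n=n^{o(1)}$ with $\nu_n\{r(h)>\rho_n\}\to0$. By (6) and (A3), it suffices to prove the claim after keeping only the frequencies with $|h|_0\ge2$, $r(h)\le\rho_n$, $|\hat f(h)|\le K$ and $\gcd(h)\le K$, for fixed $K$. Each $G_\ell$ is then a sum of independent centered variables bounded by $2K^2$, with bounded total variance. Its exponential moments are therefore bounded. Every subsequential limit of $(G_\ell)$ is determined by its moments, and Lemma 3 gives the claim.

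(ii) Choose $\epsilon_n\to0$ with $\nu_n\{|\hat f|>\epsilon_n\}\to0$. By (6) and (A3), we may restrict $G_\ell$ to the frequencies with $|\hat f(h)|\le\epsilon_n$ and $\gcd(h)\le\epsilon_n^{-1/2}$. Its summands are then bounded by $2\epsilon_n^{1/2}$, and the covariance matrix of $(G_1,G_2)$ tends to $\sigma^2I$. By Lindeberg's theorem and (i), the errors for two shifts converge to independent $N(0,\sigma^2)$ variables.

For bounded continuous $\phi$, it follows that $\mathbb E[\phi(g_n(U))\mid z]$ converges in $L^2$ to the corresponding normal expectation. Thus the conditional law converges to $N(0,\sigma^2)$ in probability, and Fatou's lemma gives $V_n\ge\sigma^2-o_{\mathbb P}(1)$. On the other hand, with probability tending to one, no coefficient larger than 1 contributes to $V_n$. The other terms have expected sum at most $\sigma^2+o(1)$, because (2) holds with the bound $1/(n-1)$. Hence $V_n\to\sigma^2$ in probability.

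(iii) By (A3), along a subsequence at least $cn$ lines carry a coefficient larger than some $\epsilon>0$. For large $K$, at most $cn/3$ lines carry a coefficient larger than $K$. The remaining lines satisfy $\sum\|f_v\|_2^2=O(n)$. Hence at least $cn/3$ lines have $\|f_v\|_1>\epsilon$ and $\|f_v\|_2\le C$. By the Paley–Zygmund inequality,

$$\sum_v\mathbb P\big[|\xi_vf_v(\Theta_{v,1})|>\epsilon/2\big]\not\to0 .$$

For sums of independent, uniformly negligible terms, this excludes a normal limit (Petrov, 1995, Chapter 4). Now use (i). □

## 4. Integrands that depend evenly on many coordinates

### 4.1. Setting and relevance

A real trigonometric polynomial $P$ is *$K$-flat* if $\hat P(h)=0$ for $\|h\|_1>K$ and $|\hat P(h)|^2\le Ks^{-|h|_0}$ for all $h$. We call the sequence $f_n$ *balanced* if $s\to\infty$ and the following two conditions hold. First, for each $\epsilon>0$ there are $K$ and $K$-flat polynomials $P_n$ with $\limsup\|f_n-P_n\|_2\le\epsilon$. Second,

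$$\sum_{0\ne h\in n\mathbb Z^s}|\hat f_n(h)|^2=o(1/n).\tag{7}$$

The main examples come from a standard Brownian motion $W$ on $[0,1]$. Let $s\to\infty$, let $Z_j=\sqrt s\,[W(j/s)-W((j-1)/s)]$, and let

$$f_n(u)=F_n(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_s)).$$

This is the sequential, or Cholesky, construction. We call $f_n$ a *regular discretization* of a functional $F$ of $W$ if $F_n(Z_1,\dots,Z_s)\to F$ in $L^2$ and one of the following holds:

* **(a)** the $F_n$ are locally Lipschitz and $\sup_n\mathbb E\|\nabla F_n(Z)\|^2<\infty$;
* **(b)** the $F_n$ are uniformly bounded and monotone in each coordinate, and $s=o(n)$.

Let $\sigma_d^2$ be the variance of the component of $F$ in the $d$th Wiener chaos.

**Proposition 4.** *A regular discretization is balanced, and for each $d\ge1$,*

$$\sum_{|h|_0=d}|\hat f_n(h)|^2\to\sigma_d^2.\tag{8}$$

*Proof.* By the construction of multiple Wiener integrals (Itô, 1951), $F$ is within $\epsilon$ in $L^2$ of a finite sum

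$$\tilde F=\sum c_{I_1\dots I_d}\,W(I_1)\cdots W(I_d).$$

Here $d\ge0$, the intervals $I_1<\dots<I_d$ belong to a partition of $[0,1]$ into $M$ equal parts, and $W(I)$ is the increment over $I$. These products are orthogonal, and those with $d$ factors lie in the $d$th chaos.

Replace $W(I)$ by $s^{-1/2}\sum_{j\in\mathcal I}Z_j$, where $\mathcal I=\{j:j/s\in I\}$. This changes $\tilde F$ by $o(1)$ in $L^2$ and defines an integrand $\tilde f_n$. Put $\psi=\Phi^{-1}$. If $h$ has one nonzero entry in each of the blocks $\mathcal I_1,\dots,\mathcal I_d$ and none elsewhere, the coefficient of $\tilde f_n$ at $h$ is

$$c_{I_1\dots I_d}\,s^{-d/2}\prod_{j:h_j\ne0}\hat\psi(h_j).\tag{9}$$

All other coefficients vanish. Truncating the Fourier series of $\psi$ gives flat approximations. Each product of $d$ factors has only frequencies of order $d$, so (8) follows by letting $\epsilon\to0$.

The left side of (7) is at most $\sum_j\sum_{h:\,0\ne h_j\in n\mathbb Z}|\hat f_n(h)|^2$. The inner sum is the mean square error of the one-dimensional shifted rule applied to coordinate $j$, averaged over the other coordinates. In case (b), Koksma's inequality bounds it by $Cn^{-2}$, which proves (7).

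In case (a), it suffices to bound the one-dimensional mean square error for $\phi\circ\Phi^{-1}$ by $C\|\phi'\|^2/(n\log n)$. Here the norm is that of $L^2$ with the normal density $\varphi$. Let $x_n=\Phi^{-1}(1-1/n)$, so that $x_n^2\asymp\log n$. Write $\phi=\phi_0+\phi_++\phi_-$, where $\phi_\pm(x)=(\phi(x)-\phi(\pm x_n))1\{\pm x>x_n\}$. By the Koksma and Cauchy–Schwarz inequalities, the squared error for $\phi_0$ is at most

$$n^{-2}\|\phi'\|^2\int_{-x_n}^{x_n}\frac{dx}{\varphi(x)}\le\frac{C\|\phi'\|^2}{nx_n^2}.$$

Exactly one point falls in $(1-1/n,1)$, so the mean square error for $\phi_+$ is at most $\|\phi_+\|^2/n$. Integration by parts gives

$$x_n\|\phi_+\|^2\le\int\phi_+^2(x)\,x\,\varphi(x)\,dx\le2\|\phi_+\|\,\|\phi'\|.$$

Thus $\|\phi_+\|\le2\|\phi'\|/x_n$. The same argument applies to $\phi_-$. □

### 4.2. The limiting variance

**Theorem 5.** *Let $z$ be uniform, let $f_n$ be balanced, and suppose that the limits $\sigma_d^2$ in (8) exist. Fix $k\ge2$.*

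*(i) Suppose that $s^k/n\to\infty$ and, if $k>2$, that $s^{k-1}/n\to0$. If $\sum_{d\ge k}\sigma_d^2>0$, then the CLT holds and*

$$nV_n\to\sum_{d\ge k}\sigma_d^2\quad\text{in probability}.$$

*(ii) If $s^k\asymp n$ and $\sigma_k>0$, then $\sqrt n\,g_n(U)$ is tight and has no normal limit point.*

*Proof.* Take $b_n=n^{-1/2}$. Then $\nu_n(\{h\})=\min(1/n,|\hat f(h)|^2)$, and (A4) is (7). We first show that, for large $K'$ and large $n$, an arbitrarily small part of $\sum|\hat f(h)|^2$ lies outside

$$\mathcal F=\{h:\|h\|_1\le K',\ \ 1/K'\le s^{|h|_0}|\hat f(h)|^2\le K'\}.$$

Let $P$ be a $K$-flat approximation within $\epsilon$, and take $K'\ge4K$. If $\|h\|_1>K$ or $s^{|h|_0}|\hat f(h)|^2>4K$, then $|\hat f(h)|\le2|\hat f(h)-\hat P(h)|$. These frequencies contribute at most $4\epsilon^2+o(1)$. There are $O(s^d)$ frequencies of order $d$ with $\|h\|_1\le K$, so the other frequencies outside $\mathcal F$ contribute at most $C_K/K'$.

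Within $\mathcal F$, the frequencies of order $2\le d<k$ number $o(n)$, so their $\nu_n$-mass tends to zero. In case (i), those of order at least $k$ have $|\hat f(h)|^2=o(1/n)$. This gives (A1)–(A3) and (3), with $\sigma^2=\sum_{d\ge k}\sigma_d^2$.

In case (ii), those of order $k$ have $|\hat f(h)|^2\asymp1/n$, and their mass is bounded away from zero. Conditions (A2) and (A3) still hold, and every subsequence has a further subsequence satisfying (A1), but (3) fails. Theorem 2 applies in both cases. □

For $k=2$, the limit has the same form as for Latin hypercube sampling (Stein, 1987). Each time $n$ passes another power of $s$, one more order of interaction leaves the error. In this setting, the theorem gives an exact form to the explanation of quasi-Monte Carlo by effective dimension (Caflisch, Morokoff and Owen, 1997).

## 5. Error distribution for component-by-component constructions

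### 5.1. Limit theorem

**Theorem 6.** *Suppose that $s\ge n^\theta$ for some $\theta>0$, and that $c\le s\gamma_j\le C$ in (1). In each of the following cases, the CLT holds and $nV_n$ is bounded away from zero and infinity in probability.*

*(i) The vector $z$ comes from randomized CBC, and $f_n$ is a regular discretization of a functional with $\sigma_d>0$ for infinitely many $d$.*

*(ii) The vector $z$ comes from deterministic CBC, and:*

* *$|\log(s^{2k}/n)|\to\infty$ for every integer $k\ge1$;*
* *$|\hat f_n(h)|^2\le\eta(\|h\|_1)\,w(h)$ for all $h\ne0$, where $\eta$ is a fixed sequence tending to zero;*
* *for some integer $k>1/\theta$ and some set $\mathcal J$ of at least $cs$ indices, $|\hat f_n(h)|^2\ge cs^{-2k}$ for all $h\in\{0,\pm1\}^s$ of order $2k$ supported in $\mathcal J$.*

Part (i) has no exceptional dimensions, in contrast with Theorem 5. The upper bound in (ii) holds whenever $|\hat f(h)|^2\le C\prod_{h_j\ne0}(\gamma_j/2)|h_j|^{-2\alpha'}$ for some $\alpha'>\alpha$. The lower bound only serves to keep $nV_n$ away from zero.

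The proof starts from the usual averaging argument. Given $z_1,\dots,z_{j-1}$, separate the terms of $\Delta_j$ according to whether $n$ divides $h_j$. The average of $\Delta_j$ over all candidates is then at most

$$2\zeta(2\alpha)\gamma_j\Big(\frac1{n-1}+\frac1{n^{2\alpha}}\Big)\prod_{i<j}\big(1+2\zeta(2\alpha)\gamma_i\big)\le\frac C{ns}.$$

Each of the best $\lceil\tau(n-1)\rceil$ candidates has $\Delta_j$ at most $1/(1-\tau)$ times this average. Both constructions therefore always satisfy $\Delta_j\le C/(ns)$. In particular, for each $K$,

$$\sum_{0\ne h\in L^*,\ \|h\|_1\le K,\ J(h)=j}s^{-|h|_0}\le\frac{C_K}{ns}\qquad(1\le j\le s).\tag{10}$$

Summing over $j$ shows that $L^*$ has $O(s^d/n)$ nonzero vectors of order at most $d$ with $\|h\|_1\le K$.

### 5.2. Counting representations

For fixed $K$, let

$$R_d=\max_x\#\{h:\ \|h\|_1\le K,\ |h|_0=d,\ h\cdot z\equiv x\}.$$

Thus $R_0=1$ and $R_d=O(s^d)$. The property we need is

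$$R_d=o\big(s+s^d/\sqrt n\big)\qquad\text{for all fixed }K\text{ and }1\le d\le K.\tag{11}$$

We will use the following decomposition twice. For $h\ne h'$ with $\|h\|_1,\|h'\|_1\le K$, write

$$h=a+b,\qquad h'=a+b',\tag{12}$$

where $a$ keeps the entries on which $h$ and $h'$ agree and is zero elsewhere. Then $b$ and $b'$ vanish outside the support of $h-h'$. So $h-h'$ determines $(b,b')$ up to $O(1)$ choices, and $|h-h'|_0\le|b|_0+|b'|_0$.

**Lemma 7.** *Let $s\to\infty$. For randomized CBC, (11) holds in probability. For deterministic CBC, it holds if $|\log(s^{2k}/n)|\to\infty$ for every $k\ge1$.*

*Proof.* Take a residue with $R_d$ representations. Consider the ordered pairs of distinct representations for which $|a|_0=t$ in (12), where $0\le t<d$. Their difference lies in $L^*$ and has order at most $2(d-t)$, so it can be chosen in $O(s^{2(d-t)}/n)$ ways. Given $(b,b')$, there are at most $R_t$ choices of $a$. The number of these pairs is thus $O(R_ts^{2(d-t)}/n)$.

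Summing over $t$ gives $R_d^2\le R_d+Cs^{2d}/n$, and hence

$$R_d\le1+Cs^d/\sqrt n.\tag{13}$$

In particular, $R_1=o(s)$.

Next, classify the representations by the position and value of their last nonzero entry. There are at most $2Ks$ classes, and two distinct members of a class have $t\ge1$. The Cauchy–Schwarz inequality gives

$$\frac{R_d^2}{2Ks}\le R_d+C\sum_{t=1}^{d-1}\frac{R_ts^{2(d-t)}}n=R_d+o\Big(\frac{s^{2d-1}}n\Big).$$

Therefore

$$R_d\le2Ks+o(s^d/\sqrt n).\tag{14}$$

It suffices to consider subsequences on which $s^{d-1}/\sqrt n$ has a limit in $[0,\infty]$. If the limit is zero, (13) gives $R_d=o(s)$. If it is infinite, (14) gives $R_d=o(s^d/\sqrt n)$. This settles the deterministic case.

There remains randomized CBC with $s^{d-1}\asymp\sqrt n$. Here $R_{d-1}=O(1)$ by (13). Say that step $j$ *hits* $x$ if some representation of $x$ of order $d$ has $J(h)=j$. Each hit accounts for at most $2KR_{d-1}=O(1)$ representations. Given the earlier components, only $O(s^{d-1})$ values of $z_j$ produce a hit, so its conditional probability is $O(n^{-1/2})$. The probability that some residue is hit at least $\epsilon s$ times is thus at most $n2^s(Cn^{-1/2})^{\epsilon s}$, which tends to zero. □

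### 5.3. Normal approximation for flat polynomials

**Proposition 8.** *Let $s\to\infty$, let $z$ be deterministic and satisfy (10) and (11), and let $f_n$ be $K$-flat. Then, for each real $t$,*

$$\mathbb E\exp\big(\mathrm it\sqrt n\,g_n(U)\big)-\exp(-t^2nV_n/2)\to0.\tag{15}$$

*Proof.* We have $\sqrt n\,g_n(U)=\sum_{j=1}^sD_j$, where

$$D_j=\sqrt n\sum_{0\ne h\in L^*,\ J(h)=j}\hat f(h)\,\mathrm e(h\cdot U).$$

The $D_j$ are real martingale differences with respect to the coordinates $U_1,\dots,U_s$. By (10), $\mathbb ED_j^2\le C/s$. Lemma 1 with $\rho=2^K$ then gives $\sum_j\mathbb ED_j^4\le C/s\to0$.

The conditional variance $Q=\sum_j\mathbb E[D_j^2\mid U_1,\dots,U_{j-1}]$ has bounded mean $nV_n$. By the martingale CLT (Hall and Heyde, 1980, Section 3.2), applied along subsequences on which $nV_n$ converges, it suffices to prove that $\mathrm{Var}\,Q\to0$.

We have

$$Q-\mathbb EQ=n\sum\hat f(h)\overline{\hat f(h')}\,\mathrm e\big((h-h')\cdot U\big).$$

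The sum is over distinct nonzero $h,h'\in L^*$, of $\ell^1$-norm at most $K$, whose last nonzero entries agree in position and value. In (12), the vector $a$ therefore has order $d\ge1$. Let $N_d(b,b')$ count the pairs with given $d,b,b'$. Since $a\cdot z\equiv-b\cdot z$, we have $N_d(b,b')\le R_d$.

Each difference $h-h'$ corresponds to $O(1)$ triples $(d,b,b')$. Parseval's identity and flatness thus give $\mathrm{Var}\,Q\le C\sum_{d=1}^KS_d$, where

$$S_d=n^2\sum_{b,b'}N_d(b,b')^2\,s^{-2d-|b|_0-|b'|_0}.$$

We bound $S_d$ in two ways. First, use $N_d^2\le R_d^2$ and sum over $y=b-b'\in L^*$. By (10),

$$S_d\le Cn^2R_d^2s^{-2d}\sum_{0\ne y\in L^*,\ \|y\|_1\le2K}s^{-|y|_0}\le CnR_d^2s^{-2d}.$$

Second, use $N_d^2\le R_dN_d$ and return to a sum over pairs with $J(h)=J(h')$. Again by (10),

$$S_d\le n^2R_d\sum_{h,h'}s^{-|h|_0-|h'|_0}\le n^2R_d\,s\Big(\frac C{ns}\Big)^2\le\frac{CR_d}s.$$

By (11), the smaller of these two bounds tends to zero. □

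### 5.4. Proof of Theorem 6

Replacing $f$ by $P$ changes each term in (15) by at most $|t|\sqrt{nV_n(f-P)}$.

In case (i), take a flat approximation $P$ within $\epsilon$, as given by Proposition 4. By (2) and (7),

$$\mathbb E[nV_n(f-P)]\le C\epsilon^2+o(1).$$

In case (ii), let $P$ keep the frequencies of $f$ with $0<\|h\|_1\le K$. It is flat for a suitable constant, and

$$nV_n(f-P)\le n\sup_{i>K}\eta(i)\sum_j\Delta_j\le C\sup_{i>K}\eta(i).$$

Now apply Lemma 7 and Proposition 8. In the random case, do so along subsequences on which (11) holds almost surely. It follows that (15) holds for $f$, conditionally on $z$ and in probability. The same bounds show that $nV_n$ is bounded in probability. It remains to bound it from below.

*Case (i).* Put $\pi_j(i)=\mathbb E[\mathrm e(iz_j/n)\mid z_1,\dots,z_{j-1}]$ for $0\le i<n$. The conditional law of $z_j$ is uniform on at least $\tau n/2$ residues, so Parseval's identity gives $\sum_i|\pi_j(i)|^2\le2/\tau$. For $i\ne0$, the number $\pi_j(i)$ is an average of at least $\tau n/2$ distinct $n$th roots of unity. Hence $|\pi_j(i)|\le q$ for large $n$, where $q<1$ depends only on $\tau$.

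Fix $d>\max(2,2/\theta)$ with $\sigma_d>0$ and $2q^{d-2}/\tau\le1/4$. Then $\sum_{i\ne0}|\pi_j(i)|^d\le1/4$ for every $j$.

Take $\tilde f_n$ and its $M$ blocks from the proof of Proposition 4, with $\epsilon<\sigma_d$. For a block $\mathcal I$, let $\chi_{\mathcal I}(i)=|\mathcal I|^{-1}\sum_{j\in\mathcal I}\mathrm e(iz_j/n)$. By Azuma's inequality,

$$\mathbb E\sum_{i=1}^{n-1}\Big|\chi_{\mathcal I}(i)-\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\pi_j(i)\Big|^d=O(ns^{-d/2})\to0.$$

By Minkowski's inequality, with probability tending to one, $\sum_{i\ne0}|\chi_{\mathcal I}(i)|^d\le1/2$ for all blocks. On this event, Hölder's inequality shows that the proportion of $(j_1,\dots,j_d)\in\mathcal I_1\times\dots\times\mathcal I_d$ with $z_{j_1}+\dots+z_{j_d}\equiv0$ is

$$\frac1n\sum_{i=0}^{n-1}\chi_{\mathcal I_1}(i)\cdots\chi_{\mathcal I_d}(i)\ge\frac1{2n}.$$

By (9), the frequencies of order $d$ in $\{0,1\}^s$ then contribute at least

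$$\tfrac12|\hat\psi(1)|^{2d}(\sigma_d-\epsilon)^2-o(1)$$

to $nV_n(\tilde f_n)$. Here $\hat\psi(1)\ne0$, because $\psi(u)\sin(2\pi u)<0$ almost everywhere. By (2), the same frequencies contribute at most $C\epsilon^2+o(1)$ in expectation to $nV_n(f_n-\tilde f_n)$. Since $d$ does not depend on $\epsilon$, the triangle and Markov inequalities give $\mathbb P[nV_n\ge c]\to1$ for some $c>0$.

*Case (ii).* The set $\mathcal J$ has $N\asymp s^k$ subsets of size $k$. At least $N^2/n$ ordered pairs of them have congruent sums $\sum z_j$. The pairs of equal subsets number $N=o(N^2/n)$, because $k\theta>1$. By (10), the pairs with exactly $t$ common elements, where $1\le t<k$, number $O(s^t\cdot s^{2(k-t)}/n)=o(N^2/n)$.

Hence at least $cs^{2k}/n$ of the pairs are disjoint. They give distinct vectors of $L^*\cap\{0,\pm1\}^s$ of order $2k$ supported in $\mathcal J$. Therefore $nV_n\ge c$. □

## 6. Slowly growing dimension

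To see how large the dimension must be, we consider integrands with $|\hat f(h)|^2=w(h)$, where $\gamma_j=\gamma/s$ for a fixed $\gamma>0$. Their variance $V_n$ is exactly the figure of merit. For $\alpha=1$, an example is

$$f(u)=\prod_{j=1}^s\Big(1+2\pi\sqrt{\gamma/s}\,(u_j-1/2)\Big).$$

**Theorem 9.** *Let $f$ be as above, let $z$ be uniform, and suppose that $\log s/\log\log n\to a$.*

*(i) If $a=\infty$ and $s=n^{o(1)}$, the CLT holds.*

*(ii) If $2\alpha/(2\alpha-1)<a<\infty$, put $\beta=1-1/a$. There are constants $b_n>0$ such that, for each $m$,*

$$\Big(\frac{g_n(U^{(\ell)})}{b_n}\Big)_{\ell\le m}\Rightarrow\Big(\sum_{k\ge1}\Gamma_k^{-1/(2\beta)}\cos(2\pi\Theta_{k,\ell})\Big)_{\ell\le m}.$$

*Here the $\Gamma_k$ are the points of a unit-rate Poisson process on $(0,\infty)$, and the $\Theta_{k,\ell}$ are independent uniforms, independent of that process.*

The proof is in Appendix A. Each component of the limit in (ii) is symmetric stable with index $2\beta=2-2/a$ (LePage, Woodroofe and Zinn, 1981). It is not normal conditionally on the $\Gamma_k$ either, by Cramér's decomposition theorem. Thus arbitrarily large powers of $\log n$ fail to give normality, although the index approaches 2.

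## 7. Example: Pricing an Asian option

Let $S(t)=S(0)\exp[(r_0-\varsigma^2/2)t+\varsigma W(t)]$, with volatility $\varsigma>0$, and let $\bar S=s^{-1}\sum_{j=1}^sS(j/s)$. The discounted payoff with strike $K_0>0$ is

$$F_n=e^{-r_0}\max(0,\bar S-K_0).$$

It converges in $L^2$ to the payoff $F$ based on $\int_0^1S(t)\,dt$. As a function of $Z$, it is locally Lipschitz, with $|\partial_jF_n|\le e^{-r_0}\varsigma\bar S/\sqrt s$. Condition (a) of Section 4.1 therefore holds.

A non-constant finite sum of chaos components has an absolutely continuous law (Shigekawa, 1980). The payoff $F$ is non-constant and has an atom at zero, so $\sigma_d>0$ for infinitely many $d$. Theorems 5 and 6 now give the following.

**Corollary 10.** *Simulate this option by the sequential construction, and fix $m\ge2$ and $\theta>0$. The CLT holds, and Student's interval for the price with $s$ monitoring dates is asymptotically exact, in both of the following cases.*

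*(i) $s\ge n^\theta$, and $z$ comes from randomized CBC with product weights of order $1/s$.*

*(ii) $s=n^{\theta+o(1)}$, $1/\theta$ is not an integer, and $z$ is uniform. In this case, $nV_n\to\sum_{d>\max(1,1/\theta)}\sigma_d^2$ in probability.*

If $s=o(n)$, the same conclusions hold for the digital payoff $1\{\bar S>K_0\}$, by condition (b). Convergence in $L^2$ holds there because $\int_0^1S(t)\,dt$ has no atoms. We have not verified the Fourier bounds of Theorem 6(ii) for either payoff, so we make no claim about them under deterministic CBC.

## Appendix A: Proof of Theorem 9

Put $\omega=\log(s/\gamma)$ and

$$H(h)=-\log w(h)=\sum_{j:h_j\ne0}(\omega+2\alpha\log|h_j|).$$

We apply Theorem 2 with $b_n^2=e^{-t}$, for a suitable $t=t_n$. The sum in (A4) is $O(n^{-2\alpha})$.

### A.1. The normal case

Let $X_i=2\alpha\log|N_i|$, where the $N_i$ are independent nonzero integers with $\mathbb P[N_i=k]\propto|k|^{-2\alpha}$. The $X_i$ have mean $\bar x>0$, positive variance and a finite exponential moment. The $\nu_n$-mass of the frequencies of order $d$ is $n^{-1}e^tc_dE_d$, where

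$$c_d=\binom sd\Big(\frac{2\zeta(2\alpha)\gamma}s\Big)^d,\qquad E_d=\mathbb E\min(1,e^{Y_d}),\qquad Y_d=d\omega+\sum_{i\le d}X_i-t.$$

Put $x_d=-\mathbb EY_d=t-d(\omega+\bar x)$ and $D=\lceil t/(\omega+\bar x)\rceil$.

Whenever $t\asymp\log n$, our assumptions give $D\to\infty$, $D=o(s)$ and $\log D=o(\omega)$. Then $E_D\ge1/3$ for large $n$, by the ordinary CLT, and $c_D\ge e^{-CD\log D}=n^{-o(1)}$. Also $\sum_dc_d\le C$.

The total mass of $\nu_n$ is continuous and increasing in $t$. We choose $t$ to make it equal to 1, and the preceding bounds show that $e^t=n^{1+o(1)}$. This gives (A1) and (A4). It also gives (A2), because $\sum_hw(h)r(h)^\kappa$ is bounded for $0<\kappa<2\alpha-1$.

Fix a small $\epsilon>0$. Consider first the orders with $x_d>\epsilon d$. They have the form $d=D-k$ with $k\ge1$, and $x_d\ge(k-1)\omega$. Taking $\kappa$ to be a small multiple of $\epsilon$, we get

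$$E_d\le\mathbb Ee^{\kappa Y_d}\le e^{C\kappa^2d-\kappa x_d}\le e^{-\kappa x_d/2}.$$

Since $c_d/c_D\le(CD)^k$, comparison with order $D$ bounds the mass of order $d$ by $3(CD)^ke^{-\kappa x_d/2}$. These bounds sum to $o(1)$. For $k=1$, use $x_d>\epsilon(D-1)$. For $k\ge2$, use $x_d\ge k\omega/2$ and $\log D=o(\omega)$.

The remaining orders satisfy $d\ge t/(\omega+\bar x+\epsilon)\to\infty$. Tilt the law of each $X_i$ by $e^{\kappa X_i}$. Take $\kappa=0$ if $x_d\le0$, and otherwise choose $\kappa\le C\epsilon$ so that $Y_d$ has tilted mean zero. By Jensen's inequality, $m_d:=\mathbb Ee^{\kappa Y_d}\ge e^{-C\epsilon^2d}$.

Under the tilted law, the Berry–Esseen theorem bounds the probability that $Y_d$ lies in any given unit interval by $C/\sqrt d$. If $x_d>0$, it also bounds the probability of $0<Y_d\le1/\epsilon$ below by $c/(\epsilon\sqrt d)$, for small $\epsilon$ and large $d$. If $x_d\le0$, we simply have $E_d\ge1/3$. Undoing the tilt gives, in both cases and for each fixed $x$,

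$$E_d\ge\frac{c\,m_d}{\epsilon\sqrt d},\qquad \mathbb E\big[\min(1,e^{Y_d});\,Y_d\le x\big]\le\frac{C_xm_d}{\sqrt d}.$$

Thus the frequencies with $|\hat f(h)|^2\ge e^{-x}b_n^2$ carry at most a fraction $C_x\epsilon$ of the mass of these orders. Moreover, $\gcd(h)>1$ requires $|N_i|>1$ for every $i$. This has probability $e^{-cd}$, which is $o(E_d)$ for small $\epsilon$. Letting $\epsilon\to0$ proves (3) and (A3), and Theorem 2(ii) applies. □

### A.2. The stable case

Let $\beta'$ range over a compact neighborhood of $\beta$ in $(1/(2\alpha),1)$. Give $h$ the probability $\mathbb Q(h)=w(h)^{\beta'}/\Omega$, where $\Omega$ is the normalizing constant. Under $\mathbb Q$, the coordinates are independent, and the expected order is $\lambda\asymp s^{1-\beta'}$. Let $t$ and $\Sigma^2$ be the mean and variance of $H$. Uniformly in $\beta'$,

$$\log\Omega\asymp\lambda,\qquad t\sim\lambda\omega,\qquad\Sigma^2\sim\lambda\omega^2 .$$

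Since $\log n=s^{1-\beta+o(1)}$, the intermediate value theorem provides $\beta'=\beta_n\to\beta$ such that

$$\Omega e^{\beta_nt}=\sqrt{2\pi}\,\Sigma\,n.$$

Then $t\sim\beta^{-1}\log n$, which gives (A4) and $\lambda=o(\log n)$. With this choice,

$$\frac1n\#\{h:H(h)-t\in dx\}=e^{\beta_nx}\,\sqrt{2\pi}\,\Sigma\ \mathbb Q[H-t\in dx].\tag{16}$$

We prove a local limit theorem for $H$ by the method of Stone (1965). Lyapunov's theorem gives $(H-t)/\Sigma\Rightarrow N(0,1)$. Let $\chi$ be the characteristic function of $\omega+2\alpha\log|h_1|$ given $h_1\ne0$. Then

$$|\mathbb E_{\mathbb Q}e^{\mathrm iyH}|\le\exp\big(-c\lambda(1-\mathrm{Re}\,\chi(y))\big).$$

For $|y|\le\pi/\omega$, the atom $|h_1|=1$ bounds this by $e^{-c\Sigma^2y^2}$. For $|y|\le A$, with $A$ fixed, the atoms $|h_1|=1,2,3$ give $1-|\chi(y)|\ge c_Ay^2$, because $\log2/\log3$ is irrational. On $\pi/\omega\le|y|\le A$, the bound is therefore $e^{-c_A\lambda/\omega^2}=o(1/\Sigma)$.

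Fourier inversion now gives $\sqrt{2\pi}\,\Sigma\,\mathbb E_{\mathbb Q}\phi(H-t)\to\int\phi$ for every continuous integrable $\phi$ with compactly supported Fourier transform. It also gives a bound that is uniform over translates of $\phi$. Bracketing indicators of intervals by such functions, we find that (16) converges vaguely to $e^{\beta x}dx$, and that its mass on $[x,x+1]$ is at most $Ce^{\beta_nx}$.

Since $\min(1,e^{-x})\le e^{-\beta_nx}$, we have $\nu_n(B)\le C\Sigma\,\mathbb Q(B)$ for every set $B$. For small $\kappa>0$,

$$\mathbb Q[r(h)>n^\delta]\le n^{-\kappa\delta}e^{C\lambda},\qquad\mathbb Q[\gcd(h)>1\text{ or }|h|_0\le1]\le e^{-c\lambda}.$$

Both bounds are $o(1/\Sigma)$. Together with the estimates for (16) and $0<\beta<1$, they give (A1)–(A3). They also show that the non-primitive frequencies can be discarded.

By Theorem 2(i), it remains to find the joint limit of

$$\sum_{v\in\mathcal V}2\xi_v\,e^{-(H(v)-t)/2}\cos(2\pi\Theta_{v,\ell}),\qquad\ell\le m,$$

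where the phases of $\hat f(v)$ have been absorbed into the uniforms. The points $H(v)-t$ with $\xi_v=1$ converge to a Poisson process of intensity $\frac12e^{\beta x}dx$. Its points can be written as $\beta^{-1}\log(2\beta\Gamma_k)$. By (6) and the bound on (16), the terms with $|H(v)-t|>K$ are uniformly negligible as $K\to\infty$. We obtain the stated limit multiplied by $2(2\beta)^{-1/(2\beta)}$, and we absorb this factor into $b_n$. □
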